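\documentclass[a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\TV}{TV}
\allowdisplaybreaks

\begin{document}

\title[Minimax bounds for dimension estimation]{Minimax bounds for intrinsic dimension estimation from local kernel sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
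We study how many samples are needed to recover the dimension $d$ of a manifold from kernel sums at one fixed point $x$, allowing any radial kernel and any bandwidth selection rule. We work in Andersson's $(L,M,r)$-regular model, with $d$ large, $Lr\le1$, $M$ a large constant multiple of $L^2$, and a constant density $p$ for which $p\,\omega_dr^d$ is small; here $\omega_d$ is the volume of the unit ball. Up to constant factors, the minimax sample size for error probability $\delta\le1/8$ is
\[
\frac{d^2}{p\,\omega_d}\Bigl(\frac{L^2d}{\theta_*}\Bigr)^{d/2}\log\frac1\delta,
\qquad\text{where }\theta_*e^{\theta_*}=\frac1e .
\]
For fixed $\delta$, the Gaussian estimator with bandwidth ratio $1/\theta_*\approx3.59$ attains this up to a factor $e^{o(d)}$, unless $p$ is extremely small. We also construct two nearly round spheres, of dimensions $d$ and $d+1$, that cannot be told apart from the distances to one particular point with fewer than $(cd)^{d/2}$ samples. With the full sample, $C^d$ points suffice.
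\end{abstract}

\maketitle

\section{Introduction}
Let $X_1,\dots,X_n$ be i.i.d.\ with density $p$ on a $d$-dimensional submanifold $\Omega\subset\R^N$, and fix $x\in\Omega$. A common way to estimate $d$, going back to \cite{coifman2008}, is to measure how fast a Gaussian kernel sum grows with its bandwidth. In local form, with a bandwidth ratio $\lambda>1$,
\begin{equation}\label{eq:estimator}
S(x,t)=\frac1n\sum_{i=1}^ne^{-\|X_i-x\|^2/t},
\qquad
\hat d_\lambda(x,t)=2\,\frac{\log S(x,\lambda t)-\log S(x,t)}{\log\lambda}.
\end{equation}

Andersson \cite{andersson} proved explicit concentration bounds for $\hat d_2$ in terms of a curvature bound $L$, a volume distortion bound $M$ and a radius $r$. They hold below a threshold bandwidth, which is at most of order $(Ld)^{-2}$. As a result they ask for at least $(cLd)^d/p(x)$ samples. The anti-concentration bound of the same paper concerns this one estimator at a given bandwidth, so it leaves room for better procedures. Two routes to them are proposed there: a tighter analysis, and bandwidth selection that uses derivatives of $\log S$.

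We ask how much these routes can gain: What is the smallest sample from which \emph{any} use of the curve $t\mapsto S(x,t)$ recovers $d$?

This curve is the Laplace transform of the empirical law of the squared distances to $x$, so it carries the same information as those distances. We call an estimator \emph{radial} if it is a function, possibly randomized, of $\|X_1-x\|,\dots,\|X_n-x\|$. Every radial kernel centered at $x$, every derivative in $t$, and every bandwidth rule built from them is covered. Estimators that use several reference points are not.

The answer is expressed through the constants
\begin{equation}\label{eq:theta}
\theta_*=0.27846\ldots,\quad\text{the root of }\theta+\log\theta+1=0,
\qquad \lambda_*=1/\theta_*=3.591\ldots
\end{equation}
The dimension can be read from distances only if the sample enters the ball of radius $\sqrt{\theta_*/(dL^2)}$ around $x$. Outside essentially that ball, manifolds of dimensions $d$ and $d+1$ can have exactly the same distribution of distances. We write $\mu$ for the probability that a flat manifold with density $p(x)$ gives to the ball.

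\textbf{Our contributions}:
\begin{enumerate}
\item We prove that every radial estimator has worst-case error probability at least $\frac14\exp(-Cn\mu/d^2)$ (\cref{thm:lower}). This needs $d$ large, $Lr\le1$, $M/L^2$ above an absolute constant, and $B_r(x)$ to carry a small mass.
\item We show that a slope of neighbor counts at two radii matches this bound, up to the constant in the exponent, when the density is constant and $M/L^2$ is bounded (\cref{thm:upper,cor:minimax}). A Lipschitz density costs at most a factor $e^{O(\sqrt d)}$ in the sample size.
\item We show that the Gaussian estimator \eqref{eq:estimator} with ratio $\lambda_*$ needs only $e^{o(d)}/\mu$ samples, as $d\to\infty$ with the regularity parameters fixed and $\log(1/\mu)\le d^{3/2}/2$ (\cref{thm:gauss}). The bound of \cite{andersson} asks for more than $22^d/\mu$.
\item For $1\le j\le cd$ we construct closed manifolds of dimensions $d$ and $d+j$, with reach at least $1/2$ and at most twice the volume of the unit sphere, that radial estimators at one particular point cannot distinguish with fewer than $\frac13(d/Cj)^{d/2}$ uniform samples (\cref{thm:closed}).
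\end{enumerate}
In the regime of the first two items, the bound of \cite{andersson} can thus be improved by an exponential factor, but no kernel or bandwidth rule removes the growth $(Ld)^d/p(x)$.

\textbf{Paper organization}: \cref{sec:related} discusses earlier work. \cref{sec:method} describes the model and derives the theorems from four lemmas, and \cref{sec:comparison} compares the resulting sample sizes. \cref{sec:conclusion} lists what remains open. The lemmas are proved in \cref{sec:constructions,sec:estimates}, and the classical tools are collected in \cref{sec:classical}.

\section{Background and Related Work}\label{sec:related}
Many local dimension estimators are radial. Besides \eqref{eq:estimator} with the bandwidth rules of \cite{BerryHarlim2016,andersson}, this holds for the pointwise versions of the maximum likelihood estimator \cite{levina2004}, the nearest-neighbor ratio estimator \cite{farahmand2007} and the extreme-value estimators \cite{amsaleg2018}.

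All of them estimate the exponent of a distribution function at its endpoint. Hall and Welsh \cite{hallwelsh} found the best rate in $n$ for this problem, and Novak \cite{novak} gave non-asymptotic lower bounds. We borrow their strategy of comparing two laws that differ only near the endpoint. In our setting the laws must come from actual manifolds, and the quantity of interest is the dependence on $d$, which the geometry determines.

That volume growth estimators need exponentially many samples has long been argued \cite{eckmann}; see also \cite{weinberger}, and \cite{block} for the role of the reach. Grillet and Souto \cite{grillet} analyzed a rounded slope of pair counts at two radii, a form of the estimator in \cite{grassberger}, on manifolds of reach one. They optimized the radii numerically for $d\le10$ and obtained sufficient sample sizes. Our estimator in \cref{sec:upper} is a local version of theirs, with an explicit ratio of radii and an asymmetric rounding. Dutta et al.\ \cite{dutta} expand the curvature bias of the maximum likelihood estimator and remove its leading term by extrapolation. Their guarantee uses bounds on fourth derivatives, which the model below does not provide.

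Two minimax results are close to ours. Kim, Rinaldo and Wasserman \cite{kim} bound the error of unrestricted dimension estimators as $n\to\infty$, and ask how the estimators in the literature compare with minimax bounds. Seo, Jeong and Kim \cite{seo} find the minimax rate for the logarithmic derivative of the expected Gaussian kernel sum. There the bandwidth is prescribed, the manifold is fixed, and the constants depend on $d$. Non-isometric surfaces with equal distance distributions were constructed by M\'emoli and Needham \cite{memoli}. We know of no earlier superexponential lower bound for radial estimators, and of no matching bounds in $d$.

Finally, Biroli and M\'ezard \cite{biroli} showed that high-dimensional kernel sums obey a law of large numbers in a range where their variance is uninformative. \cref{thm:gauss} relies on the same phenomenon.

\section{Methodology and main results}\label{sec:method}
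We write $B_r(x)$ for the open ball and $\omega_d$ for the volume of the unit ball of $\R^d$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Fix $L,r>0$ and $M,K\ge0$. The following is the model of \cite{andersson}, in graph form.

\begin{definition}[The class $\cP_d$]\label{def:class}
A law $P$ belongs to $\cP_d$ if it has a density $p$ on a smooth $d$-dimensional submanifold $\Omega\ni x$, possibly disconnected or with boundary, such that:
\begin{enumerate}[label=(\roman*)]
\item $\Omega\cap B_r(x)=\{x+z+h(z):z\in U\}$, where $h:U\to(T_x\Omega)^\perp$ is smooth and $U\subset T_x\Omega$ is an open set containing $\{z:\|z\|^2+L^2\|z\|^4<r^2\}$;
\item $\|h(z)\|\le L\|z\|^2$, and the Jacobian $J=\det(I+Dh^{\mathsf T}Dh)^{1/2}\ge1$ satisfies $J(z)\le1+M\|z\|^2$;
\item $p(x)>0$, and $p$ is Lipschitz with constant $Kp(x)$.
\end{enumerate}
\end{definition}

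The requirement on $U$ makes explicit that $\Omega$ has no edge inside $B_r(x)$. In the notation of \cite{andersson}, $K=\kappa/p(x)$.

Densities on manifolds of different dimensions have different units, so we compare them through a probability. The \emph{critical radius} and the \emph{critical mass} of $P\in\cP_d$ are
\begin{equation}\label{eq:critical}
\rho_d=\min\Bigl\{\frac r2,\sqrt{\frac{\theta_*}{dL^2}}\Bigr\},
\qquad \mu(P)=p(x)\,\omega_d\,\rho_d^d .
\end{equation}
The second term is the smaller one once $d\ge2/(Lr)^2$. The minimax error of radial estimators over the dimensions up to $D$ is
\[
\cE(n,D,\mu)=\inf_{\hat d\text{ radial}}\ \sup\bigl\{P^n(\hat d\ne m):\ 1\le m\le D,\ P\in\cP_m,\ \mu(P)\ge\mu\bigr\}.
\]

Let $F(\rho)=P(\|X-x\|\le\rho)$, and let $F_n$ be its empirical counterpart. We measure the departure from flat volume growth by the function $A$ in
\begin{equation}\label{eq:A}
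F(\rho)=p(x)\,\omega_d\,\rho^d\,e^{-A(\rho)} .
\end{equation}

\begin{lemma}[Ball probabilities]\label{lem:ball}
Let $P\in\cP_d$ and $0<\rho<r$. Then $F(\rho)\le(1+K\rho)(1+M\rho^2)p(x)\omega_d\rho^d$. If also $K\rho\le1/2$, then
\[
-\Delta(\rho)\le A(\rho)\le\tfrac12dL^2\rho^2+\Delta(\rho),
\qquad \Delta(\rho)=M\rho^2+2K\rho .
\]
\end{lemma}

\begin{remark}[Origin of $\theta_*$]
This remark is only motivation. Put $\theta=dL^2\rho^2$ and ignore $\Delta$, so that curvature can lower $\log F$ by any amount between $0$ and $\theta/2$. One more dimension adds $\frac12(\log\theta+b)$ to $\log F$, where the constant $b$ depends on the two densities. Curvature can hide this wherever $|\log\theta+b|\le\theta$. The largest $b$ with $\log\theta+b\le\theta$ for all $\theta$ is $b=1$, with equality at $\theta=1$. The other inequality then holds exactly for $\theta\ge\theta_*$. The two binding scales, $\theta_*$ and $1$, have ratio $\lambda_*$.
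\end{remark}

\subsection{The lower bound}\label{sec:lower}
The main work is to realize this picture by two manifolds whose distance laws agree exactly away from $x$. An approximate match would not do, because almost all of the sample lies outside the critical ball. We write $H^2(Q_1,Q_2)=\int(\sqrt{dQ_1}-\sqrt{dQ_2})^2$.

\begin{lemma}[A matched pair]\label{lem:pair}
There are absolute constants $M_0,d_0,c_0,C$ with the following property. Suppose that
\begin{equation}\label{eq:regime}
Lr\le1,\qquad M\ge M_0L^2,\qquad d\ge\max\Bigl\{d_0,\frac2{(Lr)^2}\Bigr\},\qquad 0<\mu\le c_0\Bigl(\frac{\rho_d}r\Bigr)^d .
\end{equation}
Then there are $P_1\in\cP_d$ and $P_2\in\cP_{d+1}$ on $\R^{d+3}$, with constant densities and $\mu\le\mu(P_i)\le2\mu$, such that the laws $Q_1,Q_2$ of $\|X-x\|$ satisfy
\[
H^2(Q_1,Q_2)\le C\mu/d^2\le1 .
\]
\end{lemma}

The last condition in \eqref{eq:regime} says that $p(x)\omega_dr^d$ is at most a small constant.

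\begin{theorem}[Lower bound for radial estimators]\label{thm:lower}
Assume \eqref{eq:regime}, and let $K\ge0$ be arbitrary. For every $n$ and every radial estimator $\hat d$, the laws of \cref{lem:pair} satisfy
\[
\max\bigl\{P_1^n(\hat d\ne d),\ P_2^n(\hat d\ne d+1)\bigr\}\ge\frac14\exp\Bigl(-\frac{Cn\mu}{d^2}\Bigr).
\]
\end{theorem}

\begin{proof}
A radial estimator gives a test between $Q_1^n$ and $Q_2^n$. By \cref{thm:lecam}, its two error probabilities add up to at least $\frac12(1-H^2/2)^{2n}$. Since $H^2\le1$, this is at least $\frac12e^{-2nH^2}$, and \cref{lem:pair} finishes the proof.
\end{proof}

\subsection{A matching upper bound}\label{sec:upper}
Let $R_k$ be the $k$-th smallest of the distances $\|X_i-x\|$, and define
\begin{equation}\label{eq:tworadius}
T_k=\frac2{\log\lambda_*}\log\frac{F_n(\sqrt{\lambda_*}\,R_k)}{F_n(R_k)},
\qquad
\tilde d_k=\Bigl\lfloor T_k+\frac1{1+\theta_*}\Bigr\rfloor .
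\end{equation}
The only tuning parameter is $k$. The next bound holds in every dimension and without \eqref{eq:regime}.

\begin{theorem}[Two radii suffice]\label{thm:upper}
Let $d,k\ge1$ and $P\in\cP_d$. If
\begin{equation}\label{eq:nlarge}
n\mu(P)\ge7k\exp\Bigl(\frac{10M}{L^2}+\frac{23K\sqrt d}L\Bigr),
\end{equation}
then $\P(\tilde d_k\ne d)\le2\exp\bigl(-k/(12000\,d^2)\bigr)$.
\end{theorem}

\begin{proof}
Set
\[
b=\frac{10M}{dL^2}+\frac{23K}{L\sqrt d},\qquad a=\rho_d\,e^{-b-1/d},\qquad \eta=\frac1{44d}.
\]
Since $12/\sqrt{\theta_*}<23$, we have
\[
dL^2a^2+10Ma^2+12Ka\le\theta_*e^{-b-1/d}(1+b)\le\theta_*\Bigl(1-\frac1{2d}\Bigr).
\]
Moreover $6\eta<\theta_*/(2d)$, and therefore
\begin{equation}\label{eq:budget}
dL^2a^2+2\Delta(a)+2\Delta(2a)+6\eta<\theta_* .
\end{equation}
In particular $2Ka\le1/2$. Also $2a<r$, so \cref{lem:ball} applies on $(0,2a]$. It gives $A(a)\le\theta_*/2$, and then \eqref{eq:nlarge} gives
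\[
nF(a)\ge n\mu(P)\,e^{-db-1-\theta_*/2}\ge2k .
\]

We apply \cref{thm:ratio} with $u_0=k/(2n)$. Its conclusion fails with probability at most $2e^{-\eta^2k/6}$, which is within the claimed bound, and we assume from now on that it holds. Then $nF_n(a)\ge2k(1-\eta)\ge k$, so $R_k\le a$. Also $F(R_k)\ge u_0$, since otherwise $k\le nF_n(R_k)\le(1+\eta)k/2$. Hence $F_n/F\in[1-\eta,1+\eta]$ at both radii in \eqref{eq:tworadius}. Using \eqref{eq:A} and $\log\lambda_*=1+\theta_*$, we obtain
\begin{equation}\label{eq:slope}
\Bigl|(1+\theta_*)(T_k-d)-2A(R_k)+2A\bigl(\sqrt{\lambda_*}R_k\bigr)\Bigr|\le2\log\frac{1+\eta}{1-\eta}\le6\eta .
\end{equation}
As $\sqrt{\lambda_*}<2$, \cref{lem:ball} and \eqref{eq:budget} now yield
\begin{align*}
(1+\theta_*)(T_k-d)&\le dL^2a^2+2\Delta(a)+2\Delta(2a)+6\eta<\theta_*,\\
(1+\theta_*)(T_k-d)&\ge-\lambda_*dL^2a^2-2\Delta(a)-2\Delta(2a)-6\eta>-\lambda_*\theta_*=-1 .
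\end{align*}
These say that $d<T_k+1/(1+\theta_*)<d+1$.
\end{proof}

\begin{corollary}[Minimax error]\label{cor:minimax}
Assume \eqref{eq:regime} and $K=0$. There is $c'>0$, depending only on $M/L^2$, such that for all $n$
\[
\frac14\exp\Bigl(-\frac{Cn\mu}{d^2}\Bigr)\le\cE(n,d+1,\mu)\le2\exp\Bigl(-\frac{c'n\mu}{d^2}\Bigr).
\]
For $K>0$ the same holds with $c'e^{-23K\sqrt{d+1}/L}$ in place of $c'$.
\end{corollary}

\begin{proof}
The first inequality is \cref{thm:lower}. For the second, put $B=7\exp(10M/L^2+23K\sqrt{d+1}/L)$ and $k=\lfloor n\mu/B\rfloor$. If $k\ge1$, then $k\ge n\mu/(2B)$, and \cref{thm:upper} bounds the error of $\tilde d_k$ by $2\exp\bigl(-n\mu/(24000B(d+1)^2)\bigr)$. If $k=0$, this expression exceeds $1$.
\end{proof}

\begin{remark}[Sample size]\label{rem:size}
Assume \eqref{eq:regime} and $K=0$, and write $\mu=p\,\omega_d\rho_d^d$. For $\delta\le1/8$, the smallest $n$ with $\cE(n,d+1,\mu)\le\delta$ is of order
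\[
\frac{d^2}{\mu}\log\frac1\delta
=\frac{d^2}{p\,\omega_d}\Bigl(\frac{L^2d}{\theta_*}\Bigr)^{d/2}\log\frac1\delta
\asymp\frac{d^{5/2}}{p}\Bigl(\frac{Ld}{\sqrt{2\pi e\theta_*}}\Bigr)^{d}\log\frac1\delta ,
\]
with constants depending only on $M/L^2$. This order is attained by $\tilde d_k$ with $k=\lceil12000(d+1)^2\log(2/\delta)\rceil$. That choice uses an upper bound on the dimension, but no knowledge of $L$, $M$, $r$ or $p$.
\end{remark}

\subsection{The Gaussian kernel}\label{sec:gauss}
In high dimension the Gaussian kernel of bandwidth $t$ puts its weight near the radius $\sqrt{dt/2}$, so it behaves much like a neighbor count at that radius. Let
\[
\nu_t=p(x)\,\omega_d\,(dt/2)^{d/2}.
\]
In this subsection $L,M,r,K$ and a number $\theta>0$ are fixed and $d\to\infty$. The law $P\in\cP_d$, the bandwidth $t$ and the sample size $n$ may depend on $d$, subject to
\begin{equation}\label{eq:gaussreg}
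\tfrac12d^2L^2t\le\theta,\qquad \nu_t\ge e^{-d^{3/2}},\qquad n\nu_t\ge e^{d^{2/3}} .
\end{equation}
The middle condition keeps the mass outside $B_r(x)$ from dominating the kernel sum.

\begin{lemma}[Gaussian kernel sums]\label{lem:gauss}
Assume \eqref{eq:gaussreg}. For every $\varepsilon>0$, with probability tending to one,
\[
-\frac\theta2-\varepsilon\le\log\frac{S(x,t)}{p(x)(\pi t)^{d/2}}\le\varepsilon .
\]
\end{lemma}

\begin{theorem}[The Gaussian estimator]\label{thm:gauss}
Fix $\lambda>1$ and assume \eqref{eq:gaussreg}. For every $\varepsilon>0$, with probability tending to one,
\[
-\frac{\lambda\theta}{\log\lambda}-\varepsilon\le\hat d_\lambda(x,t)-d\le\frac\theta{\log\lambda}+\varepsilon .
\]
Consequently, if $\theta<\frac{\log\lambda}{1+\lambda}$, then $\bigl\lfloor\hat d_\lambda(x,t)+\frac\lambda{1+\lambda}\bigr\rfloor=d$ with probability tending to one. The threshold $\frac{\log\lambda}{1+\lambda}$ is largest at $\lambda=\lambda_*$, where it equals $\theta_*$.
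\end{theorem}

\begin{proof}
The bandwidth $\lambda t$ satisfies \eqref{eq:gaussreg} with $\lambda\theta$ in place of $\theta$. Applying \cref{lem:gauss} to $t$ and $\lambda t$ and subtracting gives the first claim. If $\theta<\frac{\log\lambda}{1+\lambda}$ and $\varepsilon$ is small, the resulting interval lies inside $\bigl(-\frac\lambda{1+\lambda},\frac1{1+\lambda}\bigr)$, which gives the second. The maximizer of $\frac{\log\lambda}{1+\lambda}$ is the unique solution of $\log\lambda=1+1/\lambda$. By \eqref{eq:theta} this is $\lambda_*$, and the maximum is $1/\lambda_*$.
\end{proof}

\begin{remark}[Optimality]\label{rem:gaussopt}
For $t=2\theta/(dL)^2$ and large $d$ we have $\nu_t=(\theta/\theta_*)^{d/2}\mu(P)$. Take $\lambda=\lambda_*$ and $\theta$ close to $\theta_*$. Then for any fixed $\varepsilon>0$, a sample of size $(1+\varepsilon)^d/\mu(P)$ suffices, provided $\log(1/\mu(P))\le d^{3/2}/2$. By \cref{thm:lower}, no radial estimator improves on this by more than a factor $e^{o(d)}$ in the regime \eqref{eq:regime}.

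The bounds in \cite{andersson} are governed by $nP_t$, where $P_t=p(x)(2\pi t)^{d/2}\asymp\sqrt d\,(2/e)^{d/2}\nu_t$. So $nP_t$ is exponentially small at the optimal sample size. This does not contradict the anti-concentration theorem there, whose Berry--Esseen term makes it vacuous in this range.
\end{remark}

\subsection{Closed manifolds}\label{sec:closed}
The pair in \cref{lem:pair} uses all the freedom in \cref{def:class}. Its manifolds have a boundary and are disconnected, and their second derivatives are not bounded uniformly in $d$. None of this is needed for superexponential growth.

\begin{lemma}[Nearly round spheres]\label{lem:closed}
There are absolute constants $c,C$ with the following property. For all integers $1\le j\le cd$ there are submanifolds $\Omega_1,\Omega_2\subset\R^{d+j+2}$ through a common point $x$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\Omega_1$ is diffeomorphic to $S^d$ and $\Omega_2$ to $S^{d+j}$;
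\item each has reach at least $1/2$, and at most twice the volume of the unit sphere of its dimension;
\item under the uniform distributions, the laws $Q_1,Q_2$ of $\|X-x\|$ satisfy $\TV(Q_1,Q_2)\le(Cj/d)^{d/2}$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Lower bound on closed manifolds]\label{thm:closed}
Let $1\le j\le cd$ and $n\le\frac13\bigl(d/(Cj)\bigr)^{d/2}$. For every real-valued radial estimator $\hat d$ at $x$ there is $i\in\{1,2\}$ such that, for $n$ uniform samples from the manifold $\Omega_i$ of \cref{lem:closed},
\[
\P\bigl(|\hat d-\dim\Omega_i|\ge j/2\bigr)\ge1/3 .
\]
\end{theorem}

\begin{proof}
The events $|\hat d-d|<j/2$ and $|\hat d-d-j|<j/2$ are disjoint. By \cref{thm:lecam}, the two error probabilities add up to at least $1-n\TV(Q_1,Q_2)\ge2/3$.
\end{proof}

In particular, for fixed $B$ and large $d$, a radial estimator with at most $B^d$ samples has a worst-case error proportional to $d$.

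\begin{remark}[Separation from general estimators]
Consider all closed $m$-manifolds with the reach and volume in (ii). Their volume is at most $C\sqrt m\,\omega_m$. By \cite[Theorem~3.1]{nsw}, the union of the balls of radius $1/5$ around $C^m$ uniform samples has the homology of the manifold with probability at least $0.9$. The top nonzero homology group modulo $2$ then gives $m$. So the factor $d^{d/2}$ is the cost of keeping only the distances to $x$.
\end{remark}

\begin{remark}[Sharpness]
On a closed $m$-manifold of reach at least $1$, the volume inside $B_\rho(x)$, for $\rho<1$, is at least that of a ball of radius $\rho$ in $S^m$. It is at most that of a ball of radius $2\arcsin(\rho/2)$ in the space form of curvature $-2$; see \cite[Corollary~3.4]{grillet}. For the class in (ii), rescaling gives $|A(\rho)|\le Cm\rho^2$ when $\rho<1/2$. Now derive \eqref{eq:slope} with $a=c\sqrt{j/m}$, a small constant $\eta$ and a large constant $k$. It shows, for $1\le j\le m$, that $|T_k-m|<j/2$ with probability at least $0.9$ once $n\ge(Cm/j)^{m/2}$. Since $(d/j)^j\le e^d$, \cref{thm:closed} is sharp up to the value of $C$.
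\end{remark}

\section{Comparison of the bounds}\label{sec:comparison}
We first express \cite[Theorem~1]{andersson} in terms of $\mu$, for $d\ge\max\{2,2/(Lr)^2\}$. Rounding to the nearest integer requires precision at most $1/2$, which forces the tolerance $\eta$ of that paper below $0.0865$. Two of the five conditions defining its threshold $t_0$ then give, for the auxiliary exponent $\gamma\in(1/4,1/2)$,
\[
2L^2t^{4\gamma-1}\le0.0087,\qquad t^{2\gamma-1}\ge2d .
\]
As $t^{4\gamma-1}=t\,(t^{2\gamma-1})^2$, they imply $d^2L^2t\le0.0011$. The exponent in the upper tail bound there is at most
\[
2^{-d/2}nP_t\le n\nu_t\le(0.00055/\theta_*)^{d/2}n\mu\le22^{-d}n\mu .
\]

\cref{tab:comparison} collects the results. In the rows with $\lambda=2$ we use \cref{thm:gauss} with $\theta<\frac13\log2$ and $\theta<\frac14\log2$, respectively. These two rows are guarantees only: we do not prove that ratio $2$ requires that many samples.

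\begin{table}[ht]
\centering
\caption{Sample size for a fixed small error probability, as a multiple of $1/\mu$. Here $K=0$, the parameters $L,M,r$ are fixed, $d\to\infty$, \eqref{eq:regime} holds, and $\log(1/\mu)\le d^{3/2}/2$.}
\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
\toprule
Estimator & $n\mu$ & Source\\
\midrule
Any radial estimator & $cd^2$ is necessary & \cref{thm:lower}\\
Two radii, $\tilde d_k$ & $O(d^2)$ suffices & \cref{thm:upper}\\
Gaussian, $\lambda=\lambda_*$, shifted rounding & $e^{o(d)}$ suffices & \cref{thm:gauss}\\
Gaussian, $\lambda=2$, shifted rounding & $1.098^d$ suffices & \cref{thm:gauss}\\
Gaussian, $\lambda=2$, nearest integer & $1.268^d$ suffices & \cref{thm:gauss}\\
Gaussian, $\lambda=2$, nearest integer & the bound asks for over $22^d$ & \cite{andersson}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future work}\label{sec:conclusion}
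For constant densities in the regime \eqref{eq:regime}, we have found the sample complexity of dimension estimation from local kernel sums, up to constants depending on $M/L^2$. Counts at two radii attain it. Further scales and derivative information may help on a given manifold, but they gain at most a constant factor in the worst case.

Our constants are large and have not been optimized, so the results say little about small $d$. We have not found the exact exponential base when $M/L^2$ is below $M_0$ or of order $d$, nor for the class of manifolds with given reach. Finally, both lower bounds concern a worst-case reference point. Whether superexponentially many samples are needed at a typical point, or for the kernel sum over all pairs, remains open.

\appendix

\section{Classical inequalities}\label{sec:classical}

\begin{theorem}[Le Cam; see {\cite[Chapter~2]{tsybakov}}]\label{thm:lecam}
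For any test between $Q_1^n$ and $Q_2^n$, possibly randomized, the sum of the two error probabilities is at least
\[
\max\Bigl\{1-n\TV(Q_1,Q_2),\ \tfrac12\bigl(1-\tfrac12H^2(Q_1,Q_2)\bigr)^{2n}\Bigr\}.
\]
\end{theorem}

\begin{theorem}[Relative deviations; see \cite{wellner}]\label{thm:ratio}
Let $F_n$ be the empirical distribution function of $n$ independent draws from $F$, and let $u_0,\eta\in(0,1]$. With probability at least $1-2e^{-\eta^2nu_0/3}$, the following hold for all $\rho$. If $F(\rho)\ge u_0$, then $|F_n(\rho)/F(\rho)-1|\le\eta$. If $F(\rho)<u_0$, then $F_n(\rho)\le(1+\eta)u_0$.
\end{theorem}

Indeed, we may write $F_n=G_n\circ F$ with $G_n$ the empirical distribution function of a uniform sample. The ratio $G_n(u)/u$ is a martingale as $u$ decreases. Doob's inequality for its exponentials therefore extends the Chernoff bounds at $u_0$ to all $u\ge u_0$ at once.

\begin{theorem}[Federer {\cite[Theorem~4.18]{federer}}]\label{thm:federer}
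A closed submanifold $\Omega$ has reach at least $\tau$ if and only if $\operatorname{dist}(y'-y,T_y\Omega)\le\|y'-y\|^2/(2\tau)$ for all $y,y'\in\Omega$.
\end{theorem}

\section{The constructions}\label{sec:constructions}
Throughout, $\chi:\R\to[0,1]$ is a fixed smooth function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

\subsection{Proof of \cref{lem:pair}}
By translating and scaling we may assume that $x=0$, $L=1$ and $r\le1$. We put $m_1=d$ and $m_2=d+1$, and take $d$ larger than an absolute constant whenever needed.

Both manifolds are obtained by tilting the sphere of radius $\rho$ in $\R^{m_i}$ out of that plane by an angle $\varphi_i(\rho)$. This shrinks its area by the factor $\cos^{m_i-1}\varphi_i$. We choose the angles so that these factors cancel the extra power of $\rho$. We then rotate the direction of the tilt so that the remaining factors in the two area elements agree as well.

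\subsubsection*{The profiles}
Let $s_*=\sqrt{\theta_*}$, $s_1=s_*+1/d$, and
\[
\beta_0(s)=\frac{1+2\log s}{s^2},\qquad\text{so that}\qquad\beta_0'(s)=-\frac{4\log s}{s^3}.
\]
By \eqref{eq:theta}, $\beta_0$ increases from $-1$ to $1$ on $[s_*,1]$. It then decreases to $0$. Define
\[
\beta(s)=-1+\chi\bigl(d(s-s_*)\bigr)\bigl(1+\beta_0(s)\bigr).
\]
This is a smooth function with $|\beta|\le1$. It equals $-1$ on $[0,s_*]$ and $\beta_0$ on $[s_1,\infty)$. On $[s_*,s_1]$ we have $0\le1+\beta_0\le C/d$, and so $|\beta-\beta_0|\le C/d$ and $|\beta'|\le C$ there. With $q=1+1/d$, set
\begin{equation}\label{eq:g}
g_1=\frac s2\Bigl(q-\frac\beta q\Bigr),\qquad g_2=\frac s2\Bigl(q+\frac\beta q\Bigr),
\qquad\text{so that}\qquad g_2^2-g_1^2=s^2\beta .
\end{equation}
Each $g_i$ is linear on $[0,s_*]$, and $0<g_i\le qs$ and $|g_i'|\le C$ for $s>0$. For $s\ge4$, both $\beta$ and $|(s\beta)'|=(2\log s-1)/s^2$ are at most $\beta_0(4)<0.236$. Hence $g_i\le0.62s$ and $|g_i'|\le0.62$ for $s\ge4$.

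For $0\le\rho\le r$ we now let
\[
s=s(\rho)=\Bigl(1-\frac{20}d\Bigr)\sqrt d\,\rho,\qquad w_i(\rho)=\frac{g_i(s)}{\sqrt{m_i-1}} .
\]
We claim that
\begin{equation}\label{eq:w}
w_ie^{w_i^2}\le\rho,\qquad |w_i'|\le C,\qquad \rho\,|w_iw_i'|\le\tfrac12 .
\end{equation}
The second bound follows from $|g_i'|\le C$. Suppose that $s\le4$. Then $w_i^2\le17/d$, and so
\[
w_ie^{w_i^2}\le\rho\,\Bigl(1-\frac{20}d\Bigr)\,q\,\sqrt{\frac d{d-1}}\;e^{17/d}\le\rho .
\]
Also $\rho|w_iw_i'|\le C\rho^2\le C/d$. Suppose instead that $s\ge4$. Then $w_i\le0.62\rho$ and $|w_i'|\le0.62$. As $\rho\le1$, it remains to note that $0.62\,e^{0.62^2}<1$ and $0.62^2<1/2$.

\subsubsection*{The manifolds}
The function $\Theta(w)=\arccos(e^{-w^2/2})$, $w\ge0$, extends to a smooth odd function, and $\Theta'(w)=w/\sqrt{e^{w^2}-1}\le1$. Put $\varphi_i=\Theta(w_i)$. Then $0<\varphi_i<\pi/2$ for $\rho>0$, and $|\varphi_i'|<V$ for an absolute constant $V$. Define $\psi_i$ by $\psi_i(0)=0$ and
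\[
\psi_i'=\chi\Bigl(\frac{2s}{s_*}-1\Bigr)\frac{\sqrt{V^2-\varphi_i'^2}}{\sin\varphi_i}.
\]
The curve $\rho\mapsto(\cos\varphi_i,e^{\mathrm i\psi_i}\sin\varphi_i)$ in the unit sphere of $\R\times\mathbb C$ has speed $v_i=(\varphi_i'^2+\psi_i'^2\sin^2\varphi_i)^{1/2}$. By construction,
\begin{equation}\label{eq:speed}
v_i\le V\ \text{ everywhere},\qquad v_1=v_2=V\ \text{ where }s\ge s_* .
\end{equation}
For $\xi\in\R^{m_i}$ with $\rho=\|\xi\|\le r$, let
\[
\Phi_i(\xi)=\bigl(\xi\cos\varphi_i(\rho),\ \rho\,e^{\mathrm i\psi_i(\rho)}\sin\varphi_i(\rho)\bigr)\in\R^{m_i}\times\mathbb C\subset\R^{d+3},
\]
and let $\Sigma_i$ be the image of $\Phi_i$. Near $0$ we have $\psi_i=0$, and $\varphi_i$ is a smooth odd function of $\rho$. Thus $\Phi_i$ is smooth. It satisfies $\|\Phi_i(\xi)\|=\rho$. Its radial and angular derivatives are orthogonal, so its area element is
\begin{equation}\label{eq:area}
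\cos^{m_i-1}\varphi_i\,\sqrt{1+\rho^2v_i^2}=e^{-g_i^2/2}\sqrt{1+\rho^2v_i^2}.
\end{equation}

We check (i) and (ii) of \cref{def:class}, dropping the index $i$. The first component $z=\xi\cos\varphi$ has norm $\zeta(\rho)=\rho e^{-w^2/2}$, and $\zeta'=e^{-w^2/2}(1-\rho ww')>0$ by \eqref{eq:w}. So $\Sigma$ is the graph of a smooth function $h$ over the ball of radius $\zeta(r)$. Since $\sin\varphi\le w$, \eqref{eq:w} gives
\[
\|h\|=\rho\sin\varphi\le\rho w\le\rho^2e^{-w^2}=\|z\|^2 .
\]
In particular $T_0\Sigma=\R^m$. It also follows that $r^2\le\zeta(r)^2+\zeta(r)^4$, which is the condition on $U$. The map $\xi\mapsto z$ has Jacobian $\zeta'\cos^{m-1}\varphi$. Dividing \eqref{eq:area} by it, and using \eqref{eq:w} and \eqref{eq:speed}, we get
\[
J=\frac{e^{w^2/2}\sqrt{1+\rho^2v^2}}{1-\rho ww'}\le1+C\rho^2\le1+Ce\|z\|^2 .
\]
This fixes the absolute constant $M_0$.

\subsubsection*{The densities}
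Define constants $p_1,p_2$ by
\[
p_1\omega_d\rho_d^d=2\mu,\qquad
(d+1)\,\omega_{d+1}\,p_2=\Bigl(1-\frac{20}d\Bigr)\sqrt{ed}\;d\,\omega_d\,p_1 .
\]
The ratio $p_2\omega_{d+1}\rho_{d+1}^{d+1}/(2\mu)$ equals
\[
\Bigl(1-\frac{20}d\Bigr)\sqrt{e\theta_*}\,\Bigl(\frac d{d+1}\Bigr)^{(d+3)/2},
\]
which tends to $s_*=0.527\ldots$ So both critical masses lie in $[\mu,2\mu]$.

By \eqref{eq:area}, the measure with density $p_i$ on $\Sigma_i$ gives the distance to $0$ the density
\[
f_i(\rho)=p_i\,m_i\,\omega_{m_i}\,\rho^{m_i-1}e^{-g_i^2/2}\sqrt{1+\rho^2v_i^2},\qquad0<\rho\le r .
\]
Our choice of $p_2$ and \eqref{eq:g} yield
\begin{equation}\label{eq:logratio}
\log\frac{f_2}{f_1}=\frac{s^2}2\bigl(\beta_0(s)-\beta(s)\bigr)+\frac12\log\frac{1+\rho^2v_2^2}{1+\rho^2v_1^2}.
\end{equation}
Let $\bar\rho$ be the radius with $s(\bar\rho)=s_1$. Then $\bar\rho=(1+O(1/d))\rho_d<r$. By \eqref{eq:speed} and \eqref{eq:logratio},
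\[
f_1=f_2\quad\text{on }[\bar\rho,r].
\]
On $(0,\bar\rho]$ the last term of \eqref{eq:logratio} is $O(1/d)$. The first term on the right is also $O(1/d)$ when $s_*\le s\le s_1$. When $s\le s_*$, it equals
\[
\frac12+\log s+\frac{s^2}2=-\log\frac{s_*}s-\frac{s_*^2-s^2}2\in\Bigl[-2\log\frac{s_*}s,\ 0\Bigr].
\]
Hence $-2\log(\bar\rho/\rho)-C/d\le\log(f_2/f_1)\le C/d$ on $(0,\bar\rho]$. Together with $f_1\le Cp_1d\,\omega_d\rho^{d-1}$, this gives
\begin{align*}
H_0^2:=\int_0^r\bigl(\sqrt{f_1}-\sqrt{f_2}\bigr)^2\,\mathrm d\rho
&\le Cp_1\omega_d\int_0^{\bar\rho}d\,\rho^{d-1}\Bigl(\log\frac{\bar\rho}\rho+\frac1d\Bigr)^2\mathrm d\rho\\
&=\frac{5Cp_1\omega_d\bar\rho^{\,d}}{d^2}\le\frac{C'\mu}{d^2}.
\end{align*}

\subsubsection*{The remaining mass}
We have $f_2\le2f_1$ and $\int f_1\le C\mu(r/\rho_d)^d$. So if $c_0$ is small enough, $b_i=1-\int f_i\ge1/2$. The sphere $\partial B_{2r}(0)\subset\R^{d+3}$ has dimension greater than $m_i$. It therefore contains a finite disjoint union $Z_i$ of round $m_i$-spheres with total volume $b_i/p_i$. Let $P_i$ have the constant density $p_i$ on $\Omega_i=\Sigma_i\cup Z_i$. Then $P_i\in\cP_{m_i}$ for every $K\ge0$, and $Q_i$ consists of the density $f_i$ and an atom of mass $b_i$ at $2r$. By the Cauchy--Schwarz inequality,
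\[
\bigl(\sqrt{b_1}-\sqrt{b_2}\bigr)^2\le\frac{(b_1-b_2)^2}2\le\frac{H_0^2}2\int_0^r\bigl(\sqrt{f_1}+\sqrt{f_2}\bigr)^2\,\mathrm d\rho\le H_0^2 .
\]
Thus $H^2(Q_1,Q_2)\le2H_0^2\le C\mu/d^2$. This is at most $1$ for large $d$, because $\mu\le c_0$. \qed

\subsection{Proof of \cref{lem:closed}}
We again tilt spheres, now inside a unit sphere, so that the manifolds close up by symmetry. This time the two angles have a constant sum, which makes their speeds equal without any rotation. Let $\epsilon\le1/10$ be a small absolute constant, and suppose that $1\le j\le\epsilon^2d/16$. Put
\[
m_1=d,\qquad m_2=d+j,\qquad a=\sqrt{j/d},\qquad u_0=a/\epsilon\le1/4 .
\]
The constants $C$ in the next two steps do not depend on $\epsilon$.

\subsubsection*{The angles}
For $0\le b\le\epsilon$ let
\[
\Psi(b)=(d-1)\log\cos(a-b)-(d+j-1)\log\cos(a+b).
\]
Then $|\Psi''|\le2d$, and
\[
\Psi'(b)\ge(d-1)\bigl(\tan(a-b)+\tan(a+b)\bigr)=\frac{(d-1)\sin2a}{\cos^2a-\sin^2b}\ge da .
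\]
In particular $\Psi(\epsilon)-\Psi(0)\ge da\epsilon=j/u_0>j\log(1/u_0)$. So the equation
\begin{equation}\label{eq:b}
\Psi(b(u))-\Psi(0)=j\log(u/u_0)
\end{equation}
defines a smooth function $b:[u_0,1]\to[0,\epsilon]$. Differentiating it gives
\[
0<b'=\frac j{u\Psi'}\le\frac au,\qquad
|b''|=\Bigl|\frac{b'}u+\frac{\Psi''}{\Psi'}\,b'^2\Bigr|\le\frac{3a}{u^2}.
\]
Moreover $a\le\epsilon u$ and $b\le a\log(u/u_0)\le\epsilon u$ on $[u_0,1]$. Define $\varphi_i=0$ on $[0,u_0]$, and on $[u_0,1]$ let
\[
\varphi_1(u)=\chi\Bigl(\frac u{u_0}-1\Bigr)\bigl(a-b(u)\bigr),\qquad
\varphi_2(u)=\chi\Bigl(\frac u{u_0}-1\Bigr)\bigl(a+b(u)\bigr).
\]
These functions are smooth, and
\begin{equation}\label{eq:phi}
|\varphi_i|/u+|\varphi_i'|+u|\varphi_i''|\le C\epsilon .
\end{equation}

\subsubsection*{The manifolds}
For $(\sigma,\xi)\in\R\times\R^{m_i}$ with $u=\|\xi\|\le1$, let
\[
\Phi_i(\sigma,\xi)=\bigl(\sigma,\ \xi\cos\varphi_i(u),\ u\sin\varphi_i(u)\bigr)\in\R^{m_i+2}.
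\]
Put $\Omega_i=\Phi_i(S^{m_i})$ and $x=(1,0,\dots,0)$. The Hessian of a radial function $g(\|\xi\|)$ has eigenvalues $g''$ and $g'/u$. So by \eqref{eq:phi}, $\Phi_i$ differs from the inclusion $(\sigma,\xi)\mapsto(\sigma,\xi,0)$ by a map whose first and second derivatives have operator norm at most $C\epsilon$. We choose $\epsilon$ so that this is at most $1/10$. The domain of $\Phi_i$ is convex, so $\|\Phi_i(y')-\Phi_i(y)\|\ge0.9\|y'-y\|$. Hence $\Phi_i$ is an embedding, which proves (i).

For $y,y'\in S^{m_i}$ we can write $y'-y=e-\frac12\|y'-y\|^2y$ with $e\in T_yS^{m_i}$. Taylor's formula gives
\[
\|\Phi_i(y')-\Phi_i(y)-D\Phi_i(y)e\|\le\Bigl(\frac{1.1}2+\frac1{20}\Bigr)\|y'-y\|^2\le\|\Phi_i(y')-\Phi_i(y)\|^2 .
\]
By \cref{thm:federer}, the reach of $\Omega_i$ is at least $1/2$.

On $S^{m_i}$ write $\sigma=\cos\alpha$ and $u=\sin\alpha$, with $\alpha\in[0,\pi]$. As in \eqref{eq:area}, the area element of $\Phi_i$ relative to the round sphere is
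\[
J_i(\alpha)=\cos^{m_i-1}\varphi_i(u)\,\sqrt{1+\sigma^2u^2\varphi_i'(u)^2}.
\]
For small $\epsilon$ it lies in $[2^{-m_i},2]$. This completes the proof of (ii).

\subsubsection*{The distance laws}
The map $\Phi_i$ preserves the norm and the first coordinate. So the squared distance to $x$ is $2-2\cos\alpha$ on both manifolds, and it suffices to compare the laws of $\alpha$. These have densities proportional to $u^{m_i-1}J_i(\alpha)$.

On $G=\{\alpha:\sin\alpha\ge2u_0\}$ we have $|\varphi_1'|=|\varphi_2'|$, and \eqref{eq:b} gives
\[
\frac{u^{d-1}J_1}{u^{d+j-1}J_2}=u^{-j}e^{\Psi(b(u))}=u_0^{-j}e^{\Psi(0)},
\]
which is constant. The two laws thus have the same conditional distribution on $G$. Their total variation distance is then at most the larger of the two probabilities of $G^c$. Since $2u_0\le1/2$, for $m=m_i$ we have
\[
\int_{G^c}\sin^{m-1}\alpha\,\mathrm d\alpha\le\frac{4(2u_0)^m}m,\qquad
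\int_0^\pi\sin^{m-1}\alpha\,\mathrm d\alpha\ge\frac2m .
\]
With $2^{-m}\le J_i\le2$, the probability of $G^c$ is at most
\[
4(4u_0)^m\le4(4u_0)^d=4\Bigl(\frac{16j}{\epsilon^2d}\Bigr)^{d/2}.
\]
This proves (iii). \qed

\section{Proofs for the upper bounds}\label{sec:estimates}

\subsection{Proof of \cref{lem:ball}}
We have $F(\rho)=\int_{U_\rho}pJ\,\mathrm dz$, where $U_\rho=\{z\in U:\|z\|^2+\|h(z)\|^2\le\rho^2\}$. This set lies in the closed ball of radius $\rho$. It contains the ball of radius $\rho/\sqrt{1+L^2\rho^2}$, because on that ball $\|z\|^2+L^2\|z\|^4\le\rho^2<r^2$. On $U_\rho$ we have $1\le J\le1+M\rho^2$ and $|p/p(x)-1|\le K\rho$. Therefore
\[
(1-K\rho)(1+L^2\rho^2)^{-d/2}\le\frac{F(\rho)}{p(x)\omega_d\rho^d}\le(1+K\rho)(1+M\rho^2).
\]
Now take logarithms, using $-\log(1-K\rho)\le2K\rho$ for $K\rho\le1/2$. \qed

\subsection{Proof of \cref{lem:gauss}}
Put $Z=p(x)(\pi t)^{d/2}$. Since $e^{-\rho^2/t}=\int_{\rho^2/t}^\infty e^{-v}\,\mathrm dv$ and $\omega_d\Gamma(d/2+1)=\pi^{d/2}$,
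\begin{equation}\label{eq:layer}
S(x,t)=\int_0^\infty F_n\bigl(\sqrt{tv}\bigr)e^{-v}\,\mathrm dv,\qquad
Z=\int_0^\infty p(x)\omega_d(tv)^{d/2}e^{-v}\,\mathrm dv .
\end{equation}
Let $I=\{v:|2v/d-1|\le d^{-2/5}\}$. The second integrand is $Z$ times a Gamma density with mean and variance $d/2+1$. By Chebyshev's inequality, $I^c$ contributes $o(Z)$ to the second integral.

\subsubsection*{Outside $I$}
By the first bound of \cref{lem:ball}, the expected contribution of $I^c$ to $S(x,t)$ is at most
\[
(1+Kr)(1+Mr^2)\,o(Z)+e^{-r^2/t},
\]
where the last term accounts for $v\ge r^2/t$. By \eqref{eq:gaussreg} we have $r^2/t\ge r^2L^2d^2/(2\theta)$, while $Z\ge e^{-d/2}\nu_t\ge e^{-d/2-d^{3/2}}$. The expected contribution is thus $o(Z)$. By Markov's inequality, the contribution itself is $o(Z)$ in probability.

\subsubsection*{Inside $I$}
For $v\in I$, the radius $\rho=\sqrt{tv}$ satisfies $dL^2\rho^2\le\theta(1+d^{-2/5})$. Hence $\rho\to0$, and \cref{lem:ball} gives $-o(1)\le A(\rho)\le\theta/2+o(1)$ uniformly on $I$. For large $d$ it follows that
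\[
nF(\rho)\ge n\nu_t\,(1-d^{-2/5})^{d/2}e^{-\theta}\ge\exp\bigl(d^{2/3}-d^{3/5}-\theta\bigr)\to\infty .
\]
By \cref{thm:ratio}, $F_n(\rho)/F(\rho)\to1$ in probability, uniformly on $I$. Comparing the two integrands in \eqref{eq:layer}, we see that the contribution of $I$ to $S(x,t)$ lies between $(e^{-\theta/2}-o(1))Z$ and $(1+o(1))Z$ with probability tending to one. Adding the two contributions proves the lemma. \qed

\end{document}
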